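# The Price of Non-Preemption in Multi-Source Age of Information Scheduling with NBUE Service Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ sources that send updates over one channel, where the objective is a weighted sum of their ages of information (AoI) and transmission costs. Saurav and Vaze state that, for exponential service times, a non-preemptive policy is within a constant factor of the optimal offline preemptive policy, the factor being $6$ for Poisson arrivals. We show that no non-preemptive policy has a constant guarantee, and we find the best possible one.

We assume that service times are new better than used in expectation (NBUE), a class that contains the exponential distribution. The offline policy knows the generation times but not the service times, and resumes transmissions at no cost. Let $\Lambda$ be the sum of the weights divided by the smallest weight. For every weight vector, the best worst-case competitive ratio of a causal non-preemptive policy is exactly $1+\beta$, where $\beta^2/2-e^{-\beta}=\Lambda-1$. For equal weights this is $1+\sqrt{2N}+o(1)$. If the weights are unrestricted but the mean service times are within a factor $\kappa$ of each other, the best ratio is $\sqrt{(\sqrt2-1)\kappa}+O(1)$. Both lower bounds hold with Poisson arrivals, exponential service and no transmission cost. Neither upper bound depends on the inter-generation time distributions.

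## I. Introduction

A monitor that tracks several remote processes needs recent information about each of them. The *age* of a source is the time since the newest packet received from it was generated, and its AoI is the time average of the age [2]. When sources share a channel, a long transmission by one of them lets the ages of all the others grow. Interrupting the transmission avoids this, but many links do not allow it. In this paper, we determine how much can be lost by never interrupting.

### A. Prior Work

For one source that generates packets at will, Yates [3] and Sun et al. [4] showed that it can pay to idle. The optimal non-preemptive policy waits until a threshold has passed since the previous transmission began [4]. For unit-mean exponential service, the threshold is $0.901\ldots$ and the AoI is $1.901\ldots$. For one source with new-better-than-used service times, Bedewy et al. [5] give a policy within an additive gap of the best non-preemptive one. For heavy-tailed service times, Li et al. [6] report large gains from preemption.

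With multiple sources, Kadota and Modiano [7] gave a $4$-competitive randomized policy in slotted time. Saurav and Vaze [1] considered continuous time, renewal arrivals and transmission costs. Let $\mu_\ell$ and $\sigma_\ell^2$ be the mean and variance of the inter-generation time of source $\ell$. They state two bounds for randomized non-preemptive policies:

- $\max\{4,\,3+\max_\ell\sigma_\ell^2/\mu_\ell^2\}$ against offline non-preemptive policies [1, Theorem 1];
- $\max\{6,\,5+\max_\ell\sigma_\ell^2/\mu_\ell^2\}$ against offline preemptive policies, when service is exponential [1, Theorem 2].

They conclude that preemption is of limited use with exponential service, and ask whether the dependence on the inter-generation times can be removed. For Poisson arrivals, Saurav [8] states a ratio of $3$ against non-preemptive policies.

More recently, Zhao et al. [9] studied updates of unequal sizes in slotted time. They prove constant-factor guarantees for policies that may switch sources during an update. They also observe numerically that randomized policies which may not switch do worse in asymmetric networks. Mukherjee et al. [10] give an index heuristic for the non-preemptive case. As far as we know, the worst-case gap between the best non-preemptive and the best preemptive policy has not been determined for any $N\ge2$.

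### B. Considered Problem

We ask how far the second bound of [1] can be improved. That is, we seek the smallest competitive ratio that a causal non-preemptive policy can guarantee against an offline preemptive policy. We use the model of [1], and enlarge its class of service time distributions from exponential to NBUE.

### C. Comparison with other Scheduling Problems

In the data broadcast problem, a server repeats fixed messages to minimize the waiting time of its clients. Kenyon and Schabanel [11] noted that, with unequal message lengths, long messages block short ones and good schedules may have to idle. Our examples rest on the same effect. Here, however, service times are random, packets are generated externally, and a preemptive policy can replace the packet in service by a newer one. An exact ratio has to account for all three.

### D. Our Contributions

*1) Lower bound.* For every weight vector, we construct systems with Poisson arrivals and exponential service in which every non-preemptive policy loses a factor arbitrarily close to $1+\beta$. For equal weights, the values are as follows.

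| $N$ | 1 | 2 | 3 | 5 | 10 | 14 | 100 |
|---|---|---|---|---|---|---|---|
| $1+\beta$ | 1.901 | 2.556 | 3.063 | 3.849 | 5.246 | 6.100 | 15.071 |

Thus [1, Theorem 2] is false, and no other non-preemptive policy can restore it. Remark 2 locates the error, and shows that [1, Theorem 1] also fails for the policy proposed there.

*2) Policy and guarantee.* For NBUE service times and arbitrary transmission costs, we give a causal non-preemptive policy with competitive ratio at most $1+\beta$. It is obtained from a convex program and uses no information about the inter-generation times. In this setting, therefore, the term $\sigma_\ell^2/\mu_\ell^2$ can be removed.

*3) Bounded spread of service times.* Suppose the service times are NBUE with means within a factor $\kappa$ of each other, while $N$ and the weights are arbitrary. We show that the best ratio lies between $\sqrt{(\sqrt2-1)\kappa}$ and $\sqrt{(\sqrt2-1)\kappa}+4.1$.

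## II. System Model

There are $N$ sources, one monitor, and a channel that serves at most one source at a time. Source $\ell$ generates packets according to a renewal process whose inter-generation time has mean $\mu_\ell$ and finite variance.

Starting a transmission of source $\ell$ costs $c_\ell\ge0$. The transmission needs a service time $d\sim\mathcal D_\ell$ with mean $\gamma_\ell\in(0,\infty)$, independent of everything else. No policy learns $d$ before the transmission completes.

A *non-preemptive* policy may idle and skip packets, but runs every transmission to completion. A *preemptive* policy may also suspend a transmission, resume it at no cost, or abandon it. Restarting a packet counts as a new transmission.

A *causal* policy knows the system parameters and the past. An *offline* policy also knows all future generation times. Policies may randomize, and take finitely many actions in any bounded interval.

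**Assumption 1 (NBUE).** For each $\ell$ and $d\sim\mathcal D_\ell$,
$$\mathbb E[(d-y)^+]\le\gamma_\ell\,\mathbb P(d>y)\qquad\text{for all }y\ge0. \tag{1}$$

Exponential, deterministic, uniform, Erlang and Rayleigh distributions satisfy (1). Taking $y=0$ shows that $d>0$ almost surely.

Inequality (1) says that $h(y)=\mathbb E[(d-y)^+]$ satisfies $h'\le-h/\gamma_\ell$ almost everywhere. Hence $h(y)\le\gamma_\ell e^{-y/\gamma_\ell}$, and integrating gives
$$\tfrac12\,\mathbb E\big[((d-y)^+)^2\big]\le\gamma_\ell^2e^{-y/\gamma_\ell},\qquad y\ge0, \tag{2}$$
with equality for the exponential distribution. In particular, $\operatorname{Var}(d)\le\gamma_\ell^2$.

Let $\lambda_\ell(t)$ be the generation time of the newest packet of source $\ell$ received by time $t$, with $\lambda_\ell(0)=0$. The age is $\Delta_\ell(t)=t-\lambda_\ell(t)$. Let $\tilde n_\ell(T)$ count the transmissions of source $\ell$ started by time $T$. Given weights $\rho_\ell>0$, the cost of a policy $\pi$ is
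$$\Gamma(\pi)=\limsup_{T\to\infty}\Gamma_T(\pi),\qquad \Gamma_T(\pi)=\frac1T\sum_{\ell=1}^N\mathbb E\left[\rho_\ell\int_0^T\Delta_\ell(t)\,dt+c_\ell\tilde n_\ell(T)\right].$$

**Definition 1.** Let $\Gamma^\star$ be the infimum of $\Gamma$ over offline preemptive policies. The competitive ratio of $\pi$ is $\mathrm{CR}_\pi=\Gamma(\pi)/\Gamma^\star$. The *optimal competitive ratio* of a class of systems is the supremum, over that class, of $\inf_\pi\mathrm{CR}_\pi$, where $\pi$ ranges over causal non-preemptive policies.

We scale all weights and costs so that $\min_\ell\rho_\ell=1$, and put $\Lambda=\sum_\ell\rho_\ell\ge N$. For $x\ge1$, let $\beta(x)$ be the unique positive root of
$$\beta^2/2-e^{-\beta}=x-1. \tag{3}$$
This function is increasing, with $\beta(1)>0.9$ and $\beta(2)>3/2$. It satisfies $\sqrt{2x-2}<\beta(x)<\sqrt{2x-1}$. Unless stated otherwise, we write
$$\beta=\beta(\Lambda),\qquad m=\sqrt{2\Lambda-1}.$$

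**Remark 1.** Some restriction on $\mathcal D_\ell$ is necessary. Following [1, Example 2], take one source with frequent arrivals and no cost, and let $d$ equal $\epsilon$ or $1$ with equal probability. Restarting every $\epsilon$ time units gives AoI $O(\epsilon)$, while every non-preemptive policy has AoI at least $1/2$.

## III. Polling Policies and the Optimal Competitive Ratio

To *poll* source $\ell$ is to transmit its newest packet. If the monitor already has that packet, the poll instead idles for an independent time drawn from $\mathcal D_\ell$, a device that we take from [1].

A *polling policy* chooses its polls using only private randomness and the durations of earlier polls. Its poll times are therefore independent of the generation times. It is *stationary* if the poll start times have a time-stationary law. For such a policy, let $f_\ell$ be the rate of polls of source $\ell$, and let $S_\ell$ be the expected time from a fixed instant until the next poll of $\ell$ starts.

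Let $\mathcal U=\{u\in(0,1]^N:\sum_\ell u_\ell\le1\}$. We use two polling policies. Appendix D shows how to start each of them so that it is stationary.

**Periodic policy $\pi_{\rm per}(v)$, for $v\in\mathcal U$.** Put $\tau_\ell=\gamma_\ell/v_\ell$, and draw independent phases $\xi_\ell$ uniformly from $[0,1)$. On an auxiliary line, give source $\ell$ the marks $(\xi_\ell+k)\tau_\ell$, $k\in\mathbb Z$. A pointer moves along this line, and the channel idles for $1-\sum_\ell v_\ell$ time units per unit of distance moved. At each mark, the pointer stops while the owner of the mark is polled.

**Threshold policy $\pi_{\rm thr}(v_2,\dots,v_N)$, for $N\ge2$.** Set up the periodic policy for sources $2,\dots,N$ only, and let $\tau=\max_{j\ge2}\tau_j$. Repeat the following two steps.

1. Poll source $1$, and let $Y$ be the duration of this poll.
2. Continue the periodic policy until its pointer has moved a distance $\max\{\beta\gamma_1-Y,\ \tau\}$.

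**Theorem 1.** *Fix $N\ge1$ and the weights. The optimal competitive ratio of the class of systems with these weights and NBUE service times is exactly $1+\beta(\Lambda)$. More precisely:*

*(i) For every $\delta>0$, there is such a system with Poisson arrivals, exponential service times and zero transmission costs in which every non-preemptive policy, even an offline one, costs at least $1+\beta(\Lambda)-\delta$ times as much as some causal preemptive policy.*

*(ii) Every such system has a causal non-preemptive policy $\pi$ with $\mathrm{CR}_\pi\le1+\beta(\Lambda)$.*

We begin with the lower bound. The next lemma charges a source for its own age and for the time during which it blocks the others.

**Lemma 1.** *Let $K$ be a set of sources with exponential service times, and let $w=\sum_{\ell\notin K}\rho_\ell$. Every offline non-preemptive policy $\pi$ satisfies*
$$\Gamma(\pi)\ge\sum_{j\in K}\rho_j\gamma_j\big(1+\beta(1+w/\rho_j)\big).$$

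*Proof.* See Appendix B. ∎

**Example 1.** Number the sources so that $\rho_1=1$, and let $0<\epsilon<1/2$. Arrivals are Poisson with $\mu_\ell=\epsilon^2$, and all transmission costs are zero. Service times are exponential, with $\gamma_1=1$ and $\gamma_j=\epsilon^2$ for $j\ge2$. By Lemma 1 with $K=\{1\}$, every non-preemptive policy costs at least $1+\beta(\Lambda)$.

Now divide time into slots of length $\epsilon$. In every slot, reserve a fixed part of relative length $u_1=1-\epsilon$ for source $1$, and one of relative length $u_j=\epsilon/N$ for each $j\ge2$. In its reserved time, a source works on its newest packet, abandoning any older one.

From any instant $s$, source $\ell$ generates a packet after expected time $\epsilon^2$. By memorylessness, it then needs an exponential amount $d$ of channel time, with mean $\gamma_\ell$, to deliver some packet generated after $s$. This takes at most $d/u_\ell+\epsilon$ time units. By identity (11) in Appendix A, its AoI is at most $\epsilon^2+\epsilon+\gamma_\ell/u_\ell$. Hence this causal preemptive policy costs at most $1+O(\epsilon)$.

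**Remark 2 (the bounds of [1]).** The proof of [1, Lemma 2] bounds the wait of a packet by the interval, between two selections of its source, that contains its generation time. It then uses the mean of a typical such interval. But the interval containing a given instant is length-biased, and its mean involves the second moments of all the service times.

In Example 1, both convex programs of [1] give source $\ell$ a share of the channel proportional to $\sqrt{\rho_\ell\gamma_\ell}$. So source $1$ is selected at rate $1-O(\epsilon)$. Each such selection lasts a unit-mean exponential time $d$, and adds at least $d^2/2$ to the integrated age of every source. By the strong law, both policies of [1] have long-run cost at least $\Lambda-O(\epsilon)$ almost surely.

The non-preemptive policy of Theorem 1(ii) costs at most $1+\beta+O(\epsilon)$. So, even against non-preemptive policies, the worst-case ratio of the policies of [1] is at least $\Lambda/(1+\beta(\Lambda))$. This is unbounded, and exceeds the stated bound of $4$ at $\Lambda=40$.

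For the upper bound, we first bound the cost of preemptive policies from below. Let $a_\ell(t)$ be the time since source $\ell$ last generated a packet, with $a_\ell(0)=0$. Define
$$A_\ell(T)=\frac1T\,\mathbb E\int_0^Ta_\ell(t)\,dt,\qquad b_\ell(u)=\frac{\gamma_\ell}2\Big(u+\frac1u\Big)\ge\gamma_\ell .$$

**Lemma 2.** *Let $\pi$ be an offline preemptive policy with $\Gamma(\pi)<\infty$. Every sequence of horizons $T\to\infty$ has a subsequence along which, for some $u\in\mathcal U$,*
$$\Gamma_T(\pi)\ge\sum_\ell\Big(\rho_\ell\big(A_\ell(T)+\gamma_\ell\big)+\frac{c_\ell u_\ell}{\gamma_\ell}\Big)-o(1), \tag{4}$$
$$\Gamma_T(\pi)\ge\sum_\ell\Big(\rho_\ell\, b_\ell(u_\ell)+\frac{c_\ell u_\ell}{\gamma_\ell}\Big)-o(1). \tag{5}$$

*Proof.* See Appendix C. ∎

Here $u_\ell$ is the share of the channel that $\pi$ gives to source $\ell$. Using the two bounds together removes the generation times from the problem.

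**Lemma 3.** *Let $C>0$. Suppose that for every $u\in\mathcal U$ there is a stationary polling policy with*
$$\sum_\ell\rho_\ell S_\ell\le C\sum_\ell\rho_\ell b_\ell(u_\ell),\qquad f_\ell\le\frac{(1+C)u_\ell}{\gamma_\ell}\ \text{ for all }\ell. \tag{6}$$
*Let $\hat\pi$ be the policy that corresponds to a minimizer $\hat u\in\mathcal U$ of the convex function*
$$\Phi(u)=\sum_\ell\Big(C\rho_\ell b_\ell(u_\ell)+(1+C)\frac{c_\ell u_\ell}{\gamma_\ell}\Big).$$
*Then $\mathrm{CR}_{\hat\pi}\le1+C$.*

*Proof.* A minimizer exists because $\Phi(u)\to\infty$ when any $u_\ell\to0$.

Let $G_\ell(s)$ be the first generation time of source $\ell$ after $s$. When the first poll of $\ell$ that starts after $G_\ell(s)$ ends, the monitor holds a packet generated after $s$. Since the polls are stationary and independent of the generation times, this poll ends $S_\ell+\gamma_\ell$ time units after $G_\ell(s)$ in expectation. By (11) and (6),
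$$\Gamma_T(\hat\pi)\le\sum_\ell\Big(\rho_\ell\big(A_\ell(T)+\gamma_\ell+S_\ell\big)+c_\ell f_\ell\Big)\le\sum_\ell\rho_\ell\big(A_\ell(T)+\gamma_\ell\big)+\Phi(\hat u).$$

Take horizons along which $\Gamma_T(\hat\pi)\to\Gamma(\hat\pi)$, and apply Lemma 2 to any offline preemptive policy $\pi$ of finite cost. Add (4) to $C$ times (5), and use $\Phi(\hat u)\le\Phi(u)$. This gives $\Gamma_T(\hat\pi)\le(1+C)\Gamma_T(\pi)+o(1)$ along a subsequence. Hence $\Gamma(\hat\pi)\le(1+C)\Gamma(\pi)$. ∎

Next, we bound $S_\ell$ and $f_\ell$ for the two policies.

**Lemma 4.** *(i) The policy $\pi_{\rm per}(v)$ has $f_\ell=v_\ell/\gamma_\ell$ and*
$$\sum_\ell\rho_\ell S_\ell\le\sum_\ell J_\ell,\qquad J_\ell=\gamma_\ell\Big(\frac{\rho_\ell}{2v_\ell}+\Big(\Lambda-\frac{\rho_\ell}2\Big)v_\ell\Big). \tag{7}$$

*(ii) Let $N\ge2$ and $\sum_{j\ge2}v_j\le1$. Suppose that $0<v_j\le1/m$ and $\tau_j=\gamma_j/v_j\le\gamma_1$ for all $j\ge2$. Then $\pi_{\rm thr}$ has $f_1\le1/(\beta\gamma_1)$, $f_j\le v_j/\gamma_j$ for $j\ge2$, and*
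$$\sum_\ell\rho_\ell S_\ell\le\beta\rho_1\gamma_1+\frac43\sum_{j\ge2}\rho_j\tau_j. \tag{8}$$

*Proof.* See Appendix E. ∎

**Proof of Theorem 1.** Part (i) follows from Example 1 by letting $\epsilon\to0$. For part (ii), by Lemma 3, it suffices to verify (6) with $C=\beta$ for each $u\in\mathcal U$. Write $b_\ell=b_\ell(u_\ell)$.

*One source.* Scale time so that $\gamma_1=1$, and put $\theta=\beta/u_1\ge\beta$. We use the threshold rule of [4]: if a poll lasts $Y$, the next poll starts $M=\max\{\theta,Y\}$ time units after it started. By (14) in Appendix D, $f_1=1/\mathbb EM$ and $S_1=\mathbb E[M^2]/(2\mathbb EM)$. Thus $f_1\le u_1/\beta\le(1+\beta)u_1$.

We have
$$M^2=2\beta M-\beta^2+(M-\beta)^2,\qquad (M-\beta)^2\le(\theta-\beta)^2+((Y-\beta)^+)^2 .$$
Using (2), $\beta^2=2e^{-\beta}$ and $\mathbb EM\ge\theta$, we get
$$S_1\le\beta+\frac{(\theta-\beta)^2}{2\theta}=\beta b_1 .$$

*Two or more sources.* Now $\Lambda\ge2$, so $\beta>3/2$ and $m\ge\sqrt3$. By (3), $m^2-\beta^2=1-2e^{-\beta}$. This is at most $\beta^2/4$, because $\beta^2/4+2e^{-\beta}$ exceeds $1$ at $\beta=3/2$ and increases from there. It is also at most $2\beta/5$, because the minimum of $2\beta/5+2e^{-\beta}$ is $\frac25(1+\ln5)>1$. Therefore
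$$m\le\frac{\sqrt5}2\,\beta,\qquad m-\beta\le\frac15. \tag{9}$$

Let $g=(\sqrt5-1)/2$. Then $1-g=g^2$, $g+g^{-1}=\sqrt5$, $g^2+g^{-2}=3$ and $mg>1$. Consider $\pi_{\rm per}(v)$ with
$$v_\ell=\frac{\min\{u_\ell/g,\,1\}}{m}\le u_\ell .$$
It satisfies the rate condition in (6). Since $\Lambda-\rho_\ell/2\le\rho_\ell m^2/2$, every source with $u_\ell\le g$ has
$$J_\ell\le\frac{\rho_\ell\gamma_\ell}2\Big(\frac1{v_\ell}+m^2v_\ell\Big)=m\rho_\ell b_\ell\,\frac{g^2+u_\ell^2}{g(1+u_\ell^2)} .$$
The last fraction increases with $u_\ell$. It equals $2/\sqrt5$ at $u_\ell=g$ and $\sqrt5/3$ at $u_\ell=g^2$. By (9),
$$J_\ell\le\beta\rho_\ell b_\ell\ \text{ if }u_\ell\le g,\qquad J_\ell\le\tfrac56\beta\rho_\ell b_\ell\ \text{ if }u_\ell\le g^2. \tag{10}$$
If all $u_\ell\le g$, then (7) and (10) give (6).

Otherwise, number the sources so that $u_1>g$. The weight $\rho_1\ge1$ is arbitrary here. For $j\ge2$ we have $u_j<g^2$, and hence $b_j\ge\frac32\gamma_j$. Put
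$$t_j=\tfrac23\,m\,b_j .$$
By $m\ge\sqrt3$ and (9), $b_j\le t_j\le\frac34\beta b_j$. There are two cases.

*Case 1: $t_k>\gamma_1$ for some $k\ge2$.* We keep the periodic policy. Since $v_1=1/m$, (9) gives
$$J_1=\gamma_1\Big(m+(\rho_1-1)\frac{m-1/m}2\Big)\le\beta\rho_1b_1+\frac{\gamma_1}5 .$$
Moreover, $\gamma_1/5<t_k/5\le\frac3{20}\beta b_k\le\frac16\beta\rho_kb_k$. So the slack of source $k$ in (10) covers the excess of source $1$, and (6) holds.

*Case 2: $t_j\le\gamma_1$ for all $j\ge2$.* We use $\pi_{\rm thr}$ with the new choice $v_j=\gamma_j/t_j$, so that $\tau_j=t_j$. From $b_j\ge\frac32\gamma_j$ we get $v_j\le1/m$. From $t_j\ge b_j\ge\gamma_j/(2u_j)$ we get $v_j\le2u_j$, and so $\sum_{j\ge2}v_j\le2g^2<1$.

Thus Lemma 4(ii) applies. It gives $f_j\le2u_j/\gamma_j$ and $f_1\le1/(\beta\gamma_1)\le2u_1/\gamma_1$, which suffices because $2\le1+\beta$. Finally, (8) and $t_j\le\frac34\beta b_j$ give $\sum_\ell\rho_\ell S_\ell\le\beta\sum_\ell\rho_\ell b_\ell$. ∎

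**Remark 3.** The proof of part (ii) never uses the renewal property. The inequality $\Gamma(\hat\pi)\le(1+\beta)\Gamma^\star$ holds for any locally finite generation times that are independent of the service times and of the scheduler's randomness. They may be correlated across sources.

## IV. Bounded Spread of Service Times

In Example 1, the ratio of the mean service times tends to infinity. We now bound this ratio, and leave the number of sources and their weights free. Put $\alpha=\sqrt2-1$.

**Theorem 2.** *Let $\kappa\ge1$, and consider the class of systems with NBUE service times and $\max_\ell\gamma_\ell\le\kappa\min_\ell\gamma_\ell$. Its optimal competitive ratio lies between*
$$\sqrt{\alpha\kappa}\qquad\text{and}\qquad\sqrt{\alpha\kappa}+4.1 .$$
*The lower bound holds with Poisson arrivals, exponential service times and zero transmission costs.*

**Example 2.** In this example we do not normalize the weights, which does not affect Lemma 1. There is one fast source with weight $1$ and mean service time $1$. There are $n$ slow sources, each with mean service time $\kappa$ and weight $\rho=4\alpha/(n^2\kappa)$. Service times are exponential, arrivals are Poisson with $\mu_\ell=1/n$, and transmission costs are zero.

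Take $K$ to be the set of slow sources in Lemma 1. Every non-preemptive policy then costs at least
$$n\rho\kappa\,\beta(1+1/\rho)\ge n\kappa\sqrt{2\rho}=\sqrt{8\alpha\kappa}.$$

We now describe a causal preemptive policy. To *serve* a source is to transmit its newest packet, switching to each newer one, until a transmission completes. While the source has no undelivered packet, a dummy transmission is simulated. By memorylessness, a service takes an exponential amount of channel time, independent of the generation times. It leaves the monitor with the newest packet of the source.

The policy alternates between serving the fast source and leaving it alone for a pause of length $\sqrt2$. During the pauses it serves the slow sources in cyclic order, resuming each time where it stopped. By (11), the AoI of a source is at most $1/n$ plus the limiting mean time from a fixed instant to its next service completion.

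For a non-lattice renewal process with gaps $X$ of finite variance, the mean time to the next renewal tends to $\mathbb E[X^2]/(2\mathbb EX)$. For the fast source, this limit is
$$\frac{(1+\sqrt2)^2+1}{2(1+\sqrt2)}=\sqrt2 .$$

For a slow source, use the clock that runs only during pauses. On this clock its gaps are sums of $n$ exponentials of mean $\kappa$, independent of the fast source, so the limit is $(n+1)\kappa/2$. While this clock advances by $F$, at most $F/\sqrt2+1$ services of the fast source occur, each with mean (remaining) length $1$. Hence
$$\Gamma^\star\le\frac1n+\sqrt2+n\rho\left(\frac1n+1+\Big(1+\frac1{\sqrt2}\Big)\frac{(n+1)\kappa}2\right).$$
As $n\to\infty$, the right side tends to $\sqrt2+\alpha(2+\sqrt2)=\sqrt8$.

**Proof of Theorem 2.** Example 2 gives the lower bound.

For the upper bound, scale time so that $1\le\gamma_\ell\le\kappa$, and fix $u\in\mathcal U$. Put
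$$P_\ell=\rho_\ell b_\ell(u_\ell),\qquad P=\sum_\ell P_\ell,\qquad Q=\sum_\ell\sqrt{\rho_\ell}\,\gamma_\ell .$$
Use $\pi_{\rm per}(v)$ with $v_\ell=\min\{u_\ell,\sqrt{\rho_\ell/(2\Lambda)}\}$. Then $f_\ell\le u_\ell/\gamma_\ell$. Since $1/v_\ell\le1/u_\ell+\sqrt{2\Lambda/\rho_\ell}$, (7) gives
$$\sum_\ell\rho_\ell S_\ell\le P+\sqrt{2\Lambda}\,Q .$$

For each $\ell$, apply the Cauchy–Schwarz inequality to the terms $j\ne\ell$ of $Q$. Using $\sum_{j\ne\ell}u_j\le1-u_\ell$ and $\rho_j\gamma_j/u_j\le2P_j$, we get
$$Q\le\sqrt{\rho_\ell}\,\gamma_\ell+\Big(2(1-u_\ell)\sum_j\gamma_jP_j\Big)^{1/2}.$$
Multiply by $\sqrt{\rho_\ell}$ and take the Euclidean norm over $\ell$. Since $\sum_\ell\rho_\ell\gamma_\ell\le P$,
$$\sqrt\Lambda\,Q\le P+\Big(2\sum_\ell\rho_\ell(1-u_\ell)\sum_j\gamma_jP_j\Big)^{1/2}.$$

Because $\alpha(\alpha+2)=1$, the inequality $1-u\le\frac\alpha2(u+1/u)$ is equivalent to $(u-\alpha)^2\ge0$. Thus $\rho_\ell(1-u_\ell)\le\alpha P_\ell/\gamma_\ell$. Also $\gamma_\ell+\kappa/\gamma_\ell\le1+\kappa$, so the AM–GM inequality gives Kantorovich's bound
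$$\Big(\sum_\ell\frac{P_\ell}{\gamma_\ell}\sum_j\gamma_jP_j\Big)^{1/2}\le\frac{1+\kappa}{2\sqrt\kappa}\,P .$$

Combining these, $\sqrt{2\Lambda}\,Q\le(\sqrt2+\sqrt\alpha+\sqrt{\alpha\kappa})P$. So (6) holds with $C=1+\sqrt2+\sqrt\alpha+\sqrt{\alpha\kappa}$. Lemma 3 completes the proof, since $2+\sqrt2+\sqrt\alpha<4.1$. ∎

## V. Conclusions

For NBUE service times, we have found the exact worst-case loss of causal non-preemptive scheduling against offline preemptive scheduling, for every weight vector. When the spread of the mean service times is bounded instead, we have found it to within an additive constant. The loss is unbounded even for Poisson arrivals and exponential service. It is caused by slow sources that block fast ones, and general arrivals and transmission costs do not increase the worst case for given weights.

Two questions remain open. One is the exact ratio when all sources have the same mean service time. The other is the ratio when the causal policy may abandon transmissions but may not resume them.

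## Appendix A: General Expression for the AoI

Fix a source and drop its index. Let $R(s)=\inf\{t:\lambda(t)>s\}$ be the first time at which the monitor holds a packet generated after $s$. Let $G(s)$ be the first generation time after $s$, and write $x\wedge y=\min\{x,y\}$.

The age $\Delta(t)$ is the length of the set $\{s\in[0,t]:\lambda(t)\le s\}$, and $a(t)$ has the same form. By Fubini's theorem,
$$\int_0^T\Delta(t)\,dt=\int_0^T\big(R(s)\wedge T-s\big)\,ds,\qquad\int_0^Ta(t)\,dt=\int_0^T\big(G(s)\wedge T-s\big)\,ds. \tag{11}$$

Next, consider any offline preemptive policy, and let $\zeta$ be either $T$ or $R(s)\wedge T$. Let $d_i$ be the service time of the $i$-th transmission that the source starts. Condition on all randomness other than $d_i$. This determines whether the transmission is started by time $\zeta$, and which packet it carries.

Let $y$ be the channel time that this transmission would receive by $\zeta$ if it never completed. The policy cannot distinguish this run from the actual one until the transmission has received $d_i$ units of channel time. Hence the transmission actually receives $d_i\wedge y$ units by $\zeta$, and completes by $\zeta$ exactly when $d_i\le y$. By (1),
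$$\gamma\,\mathbb P(d_i\le y)\le\gamma-\mathbb E[(d_i-y)^+]=\mathbb E[d_i\wedge y]\le\gamma .$$
We sum this over $i$ in two ways.

First take $\zeta=T$. Let $n(T)$ be the number of transmissions of the source completed by $T$, and let $u(T)\,T$ be its expected channel time in $[0,T]$. Then
$$\gamma\,\mathbb E[n(T)]\le u(T)\,T\le\gamma\,\mathbb E[\tilde n(T)]. \tag{12}$$
The first inequality extends the channel-time bound of [1, Lemma 3] from exponential to NBUE service times.

Then take $\zeta=R(s)\wedge T$, and sum only over transmissions of packets generated after $s$. Let $B(s)$ be the total channel time that they receive by $\zeta$. If $R(s)\le T$, one of them completes by $\zeta$. So $\mathbb E[B(s)]\ge\gamma\,\mathbb P(\lambda(T)>s)$, and
$$\int_0^T\mathbb E[B(s)]\,ds\ge\gamma\big(T-\mathbb E[\Delta(T)]\big)=\gamma T-O(\sqrt T). \tag{13}$$
The last step holds for every policy of finite cost, because $\Delta(T)^2/2\le\int_0^T\Delta(t)\,dt$.

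## Appendix B: Proof of Lemma 1

We may assume that $\Gamma(\pi)<\infty$. Fix $j\in K$. Let its transmissions in $[0,T)$ start at times $s_1<\dots<s_n$ and have service times $Y_1,\dots,Y_n$. Put $s_0=0$, $s_{n+1}=T$, $X_i=s_{i+1}-s_i$ and $\hat Y_i=Y_i\wedge(T-s_i)$. Since $\pi$ is non-preemptive, $\hat Y_i\le X_i$, and $\hat Y_i=Y_i$ for $i<n$.

Nothing is received during $(s_i,s_i+\hat Y_i)$, so every source has age at least $t-s_i$ there. These intervals are disjoint over all $i$ and all $j\in K$. We may therefore charge to source $j$ the amount $w\sum_i\hat Y_i^2/2$ from the weighted integrated age of the sources outside $K$.

We also charge to $j$ its own weighted integrated age. If $s\in[s_i,s_{i+1})$, no packet of $j$ generated after $s$ is transmitted before $s_{i+1}$. Hence $R(s)\wedge T-s\ge s_{i+1}-s+B(s)$.

Scale time so that $\gamma_j=1$, and put $x=w/\rho_j$. By (11) and (13), the expected charge to $j$, divided by $\rho_j$, is at least
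$$T-O(\sqrt T)+\mathbb E[V],\qquad V=\sum_{i=0}^n\frac{X_i^2}2+x\sum_{i=1}^n\frac{\hat Y_i^2}2 .$$

In this proof, let $\beta=\beta(1+x)$, and define
$$\psi(y)=\tfrac12\big((y-\beta)^+\big)^2+\tfrac x2\,y^2 .$$
By (3), $\mathbb E[\psi(Y_i)]=e^{-\beta}+x=\beta^2/2$. We have $X_i^2/2=\beta X_i-\beta^2/2+(X_i-\beta)^2/2$, and $|X_i-\beta|\ge(\hat Y_i-\beta)^+$ for $i\ge1$. Therefore
$$V\ge\beta T-\frac{\beta^2}2+\sum_{i=1}^n\Big(\psi(Y_i)-\frac{\beta^2}2\Big)-\psi(Y_n),$$
where the last term is absent if $n=0$.

The event $\{n\ge i\}$ is independent of $Y_i$, even for an offline policy. Also $\mathbb E[n]\le T+1$, because $Y_1+\dots+Y_{n-1}\le T$ and the $Y_i$ are unit-mean exponentials. By Wald's identity, the sum above has mean zero, and
$$\mathbb E[\psi(Y_n)]\le\Big(\mathbb E\sum_{i=1}^n\psi(Y_i)^2\Big)^{1/2}=O(\sqrt T).$$

In the original time units, the expected charge to $j$ is thus at least $\rho_j\gamma_j(1+\beta)T-O(\sqrt T)$. Summing over $j\in K$ and dividing by $T$ proves the lemma. ∎

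## Appendix C: Proof of Lemma 2

The shares $u_\ell(T)$ in (12) sum to at most $1$. Pass to a subsequence along which each $u_\ell(T)$ converges to a limit $u_\ell$. By (12), the transmission cost of source $\ell$ per unit time is at least $c_\ell u_\ell/\gamma_\ell-o(1)$.

Fix a source and drop its index. The channel time $B(s)$ is spent after $G(s)$, so
$$R(s)\wedge T-s\ge\big(G(s)\wedge T-s\big)+B(s).$$
Together with (11) and (13), this proves (4).

For (5), call an instant *off* if the channel is not serving this source. The completion times of the source cut $[0,T]$ into $n(T)+1$ intervals. Let $I_k$ be the off time in the $k$-th interval, and let $D(s)$ be the off time between $s$ and the right end of the interval containing $s$.

The time $R(s)\wedge T$ is not earlier than that right end, so $R(s)\wedge T-s\ge B(s)+D(s)$. Integrating $D(s)$ over only the off instants of the $k$-th interval gives $I_k^2/2$. By the Cauchy–Schwarz inequality and (12),
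$$\mathbb E\int_0^TD(s)\,ds\ge\frac12\,\mathbb E\sum_kI_k^2\ge\frac{\big(\mathbb E\sum_kI_k\big)^2}{2\,\mathbb E[n(T)+1]}\ge\frac{(1-u(T))^2\,T^2}{2\big(u(T)T/\gamma+1\big)} .$$
With (11) and (13), this gives
$$\frac1T\,\mathbb E\int_0^T\Delta(t)\,dt\ge\gamma+\frac{\gamma(1-u(T))^2}{2\big(u(T)+\gamma/T\big)}-o(1).$$

Since the cost is finite, the limit $u$ is positive, and so $(u_\ell)\in\mathcal U$. The right side tends to $\gamma+\gamma(1-u)^2/(2u)=b(u)$, which proves (5). ∎

## Appendix D: Stationary Start of the Polling Policies

We use the Palm inversion construction [12, Ch. 1] in the following form. Suppose a schedule consists of consecutive *frames*, indexed by $\mathbb Z$, that form a stationary sequence. Let frame $0$ have length $H>0$ with $\mathbb EH<\infty$. Draw the schedule and a number $r$ from the law
$$\mathbb P(d\omega)\,\mathbf 1\{0\le r<H(\omega)\}\,dr\,/\,\mathbb EH ,$$
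and place time $0$ at $r$ units after the start of frame $0$. The resulting schedule is time-stationary.

Call the time from the start of a poll to the start of the next poll of the same source its *gap*. The time-stationary schedule has
$$f_\ell=\frac{\mathbb E[\text{number of polls of }\ell\text{ in frame }0]}{\mathbb EH},\qquad S_\ell=\frac{\mathbb E\big[\sum_{\text{polls of }\ell\text{ in frame }0}\text{gap}^2\big]}{2\,\mathbb EH}, \tag{14}$$
where the expectations are under the original law $\mathbb P$.

For $\pi_{\rm per}$, frame $k$ is the time during which the pointer crosses $[k\tau_1,(k+1)\tau_1)$. For $\pi_{\rm thr}$ and for the one-source rule, a frame runs from the start of one poll of source $1$ to the start of the next.

In each case the frames form a stationary sequence. Indeed, the law of the marks and their poll durations is invariant under translation. In $\pi_{\rm thr}$, the distances moved by the pointer are i.i.d. and independent of the marks and their poll durations.

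The construction can be implemented causally. The event $\{r<H\}$ is determined by the phases and the durations of the polls started by time $r$. So, under the new law, later polls still have independent durations with distributions $\mathcal D_\ell$. The scheduler privately samples $r$, the phases and the history up to $r$. It idles through the rest of any poll in progress, and then follows the rule of the policy.

## Appendix E: Proof of Lemma 4

*Part (i).* Put $W=\sum_\ell v_\ell\gamma_\ell$. Consider an interval of length $L$ on the auxiliary line, chosen independently of the phase $\xi_j$. The number of marks of $j$ in it has mean $L/\tau_j$. This number takes at most two consecutive integer values, so its variance is at most $L/\tau_j$.

By (2), the total duration of the corresponding polls has mean $Lv_j$ and variance at most
$$\frac L{\tau_j}\big(\operatorname{Var}(d)+\gamma_j^2\big)\le2Lv_j\gamma_j .$$
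Different sources contribute independently. Including idle time, crossing a fixed interval of length $L$ therefore takes time with mean $L$ and variance at most $2LW$.

Now condition on $\xi_\ell$. A gap of source $\ell$ consists of one poll of $\ell$, together with the idle time and the other sources' polls in an interval of length $\tau_\ell$. Its mean is $\tau_\ell$, and its variance is at most
$$\gamma_\ell^2+2\tau_\ell(W-v_\ell\gamma_\ell)=\tau_\ell(2W-v_\ell\gamma_\ell).$$
By (14), $f_\ell=1/\tau_\ell$ and
$$S_\ell\le\frac{\tau_\ell}2+W-\frac{v_\ell\gamma_\ell}2. \tag{15}$$
Multiplying by $\rho_\ell$ and summing gives (7).

*Part (ii).* Scale time so that $\gamma_1=1$. Then $\tau\le1<\beta$. Now let $W=\sum_{j\ge2}v_j\gamma_j$. For frame $0$, let $Y$ be the duration of the poll of source $1$, and put
$$L=\max\{\beta-Y,\tau\},\qquad M=Y+L=\max\{\beta,Y+\tau\},\qquad q=\frac1{\mathbb EM}\le\frac1\beta .$$
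Note that $q\,\mathbb EL=1-q$. Given $Y$, the frame length has mean $M$ and variance at most $2LW$. By (14), $f_1=q$, $f_j=(1-q)/\tau_j$ for $j\ge2$, and
$$S_1\le\frac q2\,\mathbb E[M^2]+(1-q)W .$$

Fix $j\ge2$. Since $L\ge\tau_j$, every frame contains a poll of $j$. So all polls of $j$ in frame $0$, except the last, have the same gaps as in the uninterrupted periodic policy.

The last one has gap $Z+Y'$, where $Z$ is its uninterrupted gap and $Y'$ is the duration of the poll of source $1$ in frame $1$. Conditioning on $\xi_j$ and $L$ shows that $\mathbb EZ=\tau_j$. Also, $Y'$ is independent of $Z$, and $\mathbb E[Y'^2]\le2$ by (2). Hence
$$\tfrac12\,\mathbb E\big[(Z+Y')^2-Z^2\big]\le\tau_j+1 .$$
By (14) and the calculation that led to (15),
$$S_j\le(1-q)\Big(\frac{\tau_j}2+W-\frac{v_j\gamma_j}2\Big)+q(\tau_j+1).$$

Summing with the weights gives
$$\sum_\ell\rho_\ell S_\ell\le q\Big(\frac{\rho_1}2\mathbb E[M^2]+\Lambda-\rho_1\Big)+q\sum_{j\ge2}\rho_j\tau_j+(1-q)\sum_{j\ge2}\Big(\frac{\rho_j\tau_j}2+\Big(\Lambda-\frac{\rho_j}2\Big)v_j^2\tau_j\Big).$$
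Since $v_j\le1/m$, we have $(\Lambda-\rho_j/2)v_j^2\le1/2\le\rho_j/2$. Also, $\Lambda-\rho_1\le\rho_1(\Lambda-1)$. Therefore
$$\sum_\ell\rho_\ell S_\ell\le\rho_1q\Big(\tfrac12\mathbb E[M^2]+\Lambda-1\Big)+\sum_{j\ge2}\rho_j\tau_j. \tag{16}$$

Next, $M-\beta=(Y-(\beta-\tau))^+$, so (2) gives $\frac12\mathbb E[(M-\beta)^2]\le e^{\tau-\beta}$. Using (3),
$$\tfrac12\mathbb E[M^2]+\Lambda-1\le\beta\,\mathbb EM-\frac{\beta^2}2+e^{\tau-\beta}+\Lambda-1=\beta\,\mathbb EM+e^{-\beta}(e^\tau-1).$$

Since $N\ge2$, we have $\rho_1\le\Lambda-1\le\beta^2/2$ and $\beta>3/2$. Since $\tau\le1$, we have $e^\tau-1\le(e-1)\tau$. So the first term on the right of (16) is at most
$$\beta\rho_1+\frac{e-1}2\,\beta e^{-\beta}\,\tau\le\beta\rho_1+\frac{3(e-1)}4\,e^{-3/2}\,\tau\le\beta\rho_1+\frac\tau3 .$$
Finally, $\tau\le\sum_{j\ge2}\rho_j\tau_j$, which gives (8). ∎
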